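# How Many Variables Must Be Measured Jointly for Graphical Model Selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian graphical model selection when each measurement involves at most $k$ adaptively chosen vertices. We are given a supergraph $H$ of the unknown graph and a lower bound on the nonzero partial correlations, and we seek the least $k$ for which some finite measurement budget suffices. When vertices may be vector-valued, we determine this threshold exactly for every $H$. It is the cluster size $\beta(H)$ of optimal *partial junction trees*, which can be far below both the treewidth and the separator size. At $k=\beta(H)$, a nonadaptive algorithm succeeds with a polynomial budget. At $k=\beta(H)-1$, every active algorithm fails, whatever its budget. For scalar vertices, the threshold equals $\beta(H)$ on chordal graphs and is polynomially equivalent to it on all graphs. In one family of graphs on $p$ vertices, adding a single candidate edge raises the scalar threshold from at most $6$ to $\Omega(p/\log p)$.

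## 1 Introduction

Many systems whose dependence structure we would like to learn cannot be observed all at once. A sensor network can synchronize only some of its sensors, and an assay can tag only a few proteins. If such a system is described by a graphical model, we need to know how many variables must be observed together to recover the graph.

Vats, Nowak, and Baraniuk [1] proposed choosing the measured vertices actively. Building on [2], they maintain a supergraph of the unknown graph and use the clusters of its junction tree to direct further measurements. They also note that a system may limit its joint measurements. This raises two questions. Are junction tree clusters the right sets to measure? Can many small measurements, chosen adaptively, replace a large one?

Later work bounds the total number of scalar measurements without restricting the size of a measured set [3, 4]. Dasarathy [5] gives algorithms for size-constrained measurements, and graph quilting [6] treats designs in which some pairs are never observed together. With full measurements, Misra, Vuffray, and Lokhov [7] show that selection needs no assumption on the condition number. We know of no earlier characterization of the measurement size for which this remains true.

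In this paper, we give such a characterization. To decide a candidate edge $uv$, we marginalize out connected regions that are not adjacent to both $u$ and $v$, and build a junction tree on what remains. Let $\beta(H)$ be the smallest cluster size with which this can be done for every edge of $H$. Let $k_m(H)$ be the least sufficient measurement size when vertices have dimension at most $m$. For every graph $H$ on $p$ vertices, we prove that $k_m(H)\le\beta(H)$ and that

$$
\begin{aligned}
k_m(H)&=\beta(H) &&\text{if } m\ge 2^p \text{ or } H \text{ is chordal},\\
k_m(H)&\ge c\,\beta(H)/\log^2p &&\text{if } m\ge C\log p,\\
k_1(H)&\ge c\,\beta(H)^{c}.
\end{aligned}
$$

Here and below, $c$ and $C$ denote positive absolute constants. The lower bounds apply to all active algorithms. In particular, a class of supergraphs permits scalar model selection from measurements of bounded size if and only if $\beta$ is bounded on that class.

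The lower bounds spread one linear statistic over the graph and mask it with noise of large variance. The statistic decides whether $uv$ is an edge, yet no small set of vertices reveals it. We borrow the masking idea from private circuits in cryptography [13, 14]. The other ingredients are a rooted form of treewidth duality [8], a transversality argument of Colin de Verdière [12], and a grid theorem of Protopapas, Thilikos, and Wiederrecht [11].

## 2 Undirected Graphical Models

Let $V$ be a set of $p$ vertices. Vertex $i$ carries a vector $X_i$ of known dimension at most $m$, whose coordinates we call *channels*. The usual scalar model has $m=1$. We assume $X\sim\mathcal N(0,\Sigma)$ with $\Theta=\Sigma^{-1}\succ0$. The graph $G^*$ contains $ij$ when the block $\Theta_{ij}$ is nonzero. The strength of this edge is

$$
\rho_{ij}(\Theta)=\max_{x,y}\frac{x^\top\Theta y}{\sqrt{(x^\top\Theta x)(y^\top\Theta y)}},\tag{1}
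$$

where $x\ne0$ is supported on the channels of $i$ and $y\neq0$ on those of $j$. For $m=1$, this is the absolute partial correlation. In general, it is at least the absolute partial correlation between any channel of $i$ and any channel of $j$.

Fix a graph $H$ on $V$ with at least one edge. Let $\mathcal G_m(H,\theta)$ be the set of models with $G^*\subseteq H$ in which every edge has strength at least $\theta$.

An *active algorithm* with budget $N$ makes at most $N$ measurements. Each time, it chooses $A\subseteq V$ using past observations and its own randomness, and receives a fresh draw of $X_A$. It is *$k$-local* if $|A|\le k$ always, in which case it uses at most $kmN$ scalar measurements. It *succeeds* on a class if it outputs $G^*$ with probability at least $2/3$ on every model in the class.

We define $k_m(H)$ as the least $k\ge1$ such that, for every $\theta\in(0,1)$, some $k$-local algorithm with a finite budget succeeds on $\mathcal G_m(H,\theta)$.

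## 3 Selection Algorithm

### 3.1 Partial Junction Trees

A *junction tree*, or tree decomposition, of a graph is a tree of vertex sets called clusters. Every vertex and every edge lies in a cluster, and the clusters containing a given vertex form a subtree. We write $\partial Y$ for the set of vertices outside $Y$ with a neighbor in $Y$. Two sets *touch* if they intersect or are joined by an edge.

Fix an edge $uv$ of $H$. A *link* is a connected set that touches both $\{u\}$ and $\{v\}$. A *partial junction tree for $uv$* is a junction tree of an induced subgraph $H[R]$ such that, for every component $Y$ of $H-R$:

- $Y$ is not a link;
- $\partial Y$ lies in a single cluster.

Every connected set containing $u$ or $v$ is a link, so $u,v\in R$. Let $\beta(u,v)$ be the minimum, over such trees, of the largest cluster size. Set

$$\beta(H)=\max_{uv\in E(H)}\beta(u,v).$$

Up to an additive constant, $\beta(u,v)$ is the torso treewidth [11] of $H-\{u,v\}$, with the neighborhoods of $u$ and $v$ as the two colors.

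**Remark 3.1.** Taking $R=V$ gives $\beta(H)\le\operatorname{tw}(H)+1$. If $S$ separates $u$ from $v$ in $H-uv$, the single cluster $S\cup\{u,v\}$ gives $\beta(u,v)\le|S|+2$. This choice is a conditional independence test, and it shows that $\beta(u,v)\le\deg(u)+1$.

Both bounds can be loose at once. Join $u$ and $v$ to each other and to $n$ further vertices, and identify one of these with a corner of an $n\times n$ grid. The treewidth and the separator size are at least $n$, but $\beta(H)\le5$.

### 3.2 Algorithm Overview

We write $[M]$ for a matrix $M$ padded with zeros to the channels of $R$.

> **Algorithm 1.** Inputs: $H$, $\theta$, $n$. For each edge $uv$ of $H$:
>
> 1. Take a partial junction tree for $uv$ with clusters of size at most $\beta(H)$. Merge nested adjacent clusters, so that at most $p$ remain.
> 2. Draw $n$ measurements from each cluster $W$ and form the sample covariance $\widehat\Sigma_W$.
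> 3. For each tree edge, let $S$ be the intersection of its two clusters, and form $\widehat\Sigma_S$ from either cluster's measurements.
> 4. Set $\widehat\Lambda=\sum_W[\widehat\Sigma_W^{-1}]-\sum_S[\widehat\Sigma_S^{-1}]$.
> 5. Declare $uv$ an edge if $\rho_{uv}(\widehat\Lambda)>\theta/2$.

The trees depend only on $H$. We do not address the cost of finding optimal ones. Any valid trees can be used, with their cluster size in place of $\beta(H)$.

## 4 Brambles

A *bramble* is a family of connected sets that pairwise touch. Seymour and Thomas [8] showed that brambles are exactly the obstructions to junction trees with small clusters. We need a rooted version.

**Lemma 4.1.** *For each edge $uv$ of $H$, there is a bramble $\mathcal B$ of links avoiding $u$ and $v$ with the following property. Every set of fewer than $\beta(u,v)$ vertices omits $u$, omits $v$, or is disjoint from some member of $\mathcal B$.*

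The proof, in Appendix B, adapts the arguments of Bellenbaum and Diestel [9] and Mazoit [10].

## 5 A Family of Masked Models

All our hard examples are built from the following data:

- a matrix $L\succeq0$ with kernel $U$;
- a surjective linear map $\phi:U\to\mathbb R^h$;
- positive definite $h\times h$ matrices $\Gamma_0,\Gamma_1$;
- symmetric matrices $D_0,D_1$ with $x^\top D_sx=\phi(x)^\top\Gamma_s^{-1}\phi(x)$ for all $x\in U$.

For small $\varepsilon>0$, define

$$\Theta_s=\varepsilon^{-4}L+D_s+\varepsilon^2I,\qquad s=0,1.\tag{2}$$

The first term keeps $X$ close to $U$. The second gives the statistic $\phi$ a covariance close to $\Gamma_s$. The directions in $\ker\phi$ have variance about $\varepsilon^{-2}$ and serve as masks.

Call a set $A$ of channels *blind* if $a^\top\Gamma_0a=a^\top\Gamma_1a$ whenever $a^\top\phi(x)$ is, on $U$, a linear function of $x_A$.

**Lemma 5.1.** *Fix the data above and let $\varepsilon\to0$. The matrices $\Theta_s$ are eventually positive definite, with condition number $O(\varepsilon^{-6})$. The laws $P_s=\mathcal N(0,\Theta_s^{-1})$ satisfy*

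$$\mathrm{KL}(P_{0,A}\|P_{1,A})=O(\varepsilon^2)\quad\text{for every blind }A,$$

*where $P_{s,A}$ is the marginal on $A$. Moreover, $\mathrm{KL}(P_0\|P_1)\to\mathrm{KL}(\mathcal N(0,\Gamma_0)\|\mathcal N(0,\Gamma_1))$.*

The proof is in Appendix C.

## 6 Theoretical Analysis

### 6.1 Sufficient Conditions

**Theorem 6.1.** *If $n\ge Cp^2\theta^{-2}\big(m\beta(H)+\log(p/\delta)\big)$, then Algorithm 1 recovers $G^*$ with probability at least $1-\delta$ on every model in $\mathcal G_m(H,\theta)$. It is $\beta(H)$-local and makes at most $|E(H)|\,pn$ measurements. Hence $k_m(H)\le\beta(H)$.*

The proof, in Appendix A, shows that marginalizing out $V\setminus R$ preserves $\Theta_{uv}$ and can only increase its strength.

### 6.2 Necessary Conditions

**Theorem 6.2.** *Let $\theta\le1/4$ and $m\ge2^p$.*

*(a) Suppose an active algorithm with any finite budget succeeds on $\mathcal G_m(H,\theta)$. On some model in this class, it makes in expectation at least $1/(20\theta^2)$ measurements involving $\beta(H)$ or more vertices. Hence $k_m(H)=\beta(H)$.*

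*(b) Let $k<\beta(H)$. A $k$-local algorithm that succeeds on the models in $\mathcal G_m(H,\theta)$ with condition number at most $K$ has budget $\Omega(K^{1/3})$ as $K\to\infty$, with $H$ and $\theta$ fixed.*

The proof, in Appendix D, places one mask on each member of the bramble. The two hard models have graphs $H$ and $H-uv$, so the difficulty remains when all other edges are known. For a triangle, the construction essentially reduces to the three-vertex example in [7].

**Remark 6.1.** The hard models must be ill-conditioned. Measurements of pairs estimate each entry of $\Sigma$ to within $\eta\|\Sigma\|$ at a cost proportional to $\eta^{-2}$. Taking $\eta=c\theta/(pmK)$ gives relative error $c\theta$ in the positive semidefinite order, which suffices by Appendix A. So, in the setting of Theorem 6.2, the optimal budget for $2\le k<\beta(H)$ lies between orders $K^{1/3}$ and $K^2$. At $k=\beta(H)$, the dependence on $K$ disappears.

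### 6.3 Scalar and Low-Dimensional Vertices

A vertex may belong to many members of the bramble, and Theorem 6.2 gives it one channel for each. The next result needs few channels, or only one.

**Theorem 6.3.** *For every graph $H$ with at least one edge:*

*(a) If $H$ is chordal, then $k_1(H)=\beta(H)$, and both equal the size of the largest clique.*

*(b) $k_1(H)\ge c\,\beta(H)^c$.*

*(c) If $m\ge C\log p$, then $k_m(H)\ge c\,\beta(H)/\log^2p$.*

The three parts are proved in Appendices D, E, and F. In (b) and (c), the minimum edge strength of the hard models depends on $H$, but not on the budget.

**Remark 6.2.** By (a), the junction tree clusters used in [1] have the optimal maximum size when the supergraph is chordal. For other supergraphs, Remark 3.1 shows that triangulating the whole graph can give clusters far larger than necessary.

## 7 Examples

For graphs of maximum degree $d$, Remark 3.1 gives $k_m(H)\le d+1$. Two vertices of high degree are enough to force very large measurements, even for scalar models.

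**Theorem 7.1.** *(a) For every $r\ge1$, there is a planar graph $H$ on $16r^2+2$ vertices with $r\le k_1(H)\le4r+3$.*

*(b) For infinitely many $p$, there is a graph $H$ on $p$ vertices with an edge $uv$, in which all vertices other than $u,v$ have degree at most $5$, such that*

$$k_1(H-uv)\le6\qquad\text{and}\qquad k_1(H)\ge\frac{p}{3\log_2p}.$$

The first graph is a grid with two hubs (Appendix E). The second is a fast polynomial evaluation circuit with two hubs (Appendix F).

## 8 Conclusions

Partial junction trees determine how many vertices must be measured jointly for graphical model selection. Below their cluster size, neither adaptivity nor a larger budget gives a guarantee over all vector-valued models.

Two questions remain open. For scalar vertices on general graphs, our bounds are only polynomially related, and we do not know whether $k_1(H)$ is always within a polylogarithmic factor of $\beta(H)$. We have also not determined the exact exponent of the condition number below the threshold.

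## References

[1] D. Vats, R. Nowak, and R. Baraniuk. Active learning for undirected graphical model selection. *AISTATS*, 2014.

[2] D. Vats and R. Nowak. A junction tree framework for undirected graphical model selection. *JMLR*, 2014.

[3] G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park. Active learning algorithms for graphical model selection. *AISTATS*, 2016.

[4] J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. *AISTATS*, 2017.

[5] G. Dasarathy. Gaussian graphical model selection from size constrained measurements. *ISIT*, 2019.

[6] G. Vinci, G. Dasarathy, and G. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv preprint, 2019.

[7] S. Misra, M. Vuffray, and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[8] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.

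[9] P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combin. Probab. Comput.*, 2002.

[10] F. Mazoit. A simple proof of the tree-width duality theorem. arXiv preprint, 2013.

[11] E. Protopapas, D. Thilikos, and S. Wiederrecht. Colorful minors. arXiv:2507.10467.

[12] Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory B*, 1998.

[13] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[14] D. Goudarzi, A. Joux, and M. Rivain. How to securely compute with noisy leakage in quasilinear complexity. *ASIACRYPT*, 2018.

[15] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] B. Reed. Tree width and tangles: a new connectivity measure and some applications. *Surveys in Combinatorics*, 1997.

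[18] U. Feige, M. Hajiaghayi, and J. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 2008.

[19] P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica*, 1987.

## A Proof of Theorem 6.1

Fix $uv$ and its partial junction tree. The precision matrix of $X_R$ is

$$\Lambda=\Theta_{RR}-\sum_Y\Theta_{RY}\Theta_{YY}^{-1}\Theta_{YR},$$

where $Y$ ranges over the components of $H-R$. The term for $Y$ is positive semidefinite and supported on $\partial Y\times\partial Y$. No $\partial Y$ contains both $u$ and $v$, so $\Lambda_{uv}=\Theta_{uv}$. Also $\Lambda\preceq\Theta_{RR}$. By (1), $\rho_{uv}(\Lambda)$ is zero if $uv\notin G^*$ and at least $\theta$ otherwise.

Each $\partial Y$ lies in a cluster, so $\Lambda_{ij}=0$ unless $i$ and $j$ share a cluster. The formula for decomposable Gaussian models [15, Chapter 5] gives

$$\Lambda=\sum_W[\Sigma_W^{-1}]-\sum_S[\Sigma_S^{-1}].$$

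There are fewer than $2p$ matrices on the right. Each is $\preceq\Lambda$, because for any $W\subseteq R$ the value $x_W^\top\Sigma_W^{-1}x_W$ is the minimum of $x^\top\Lambda x$ over the other coordinates.

In dimension $d$, given $C\eta^{-2}(d+\log(2/\delta'))$ Gaussian samples with $\eta<1$, the inverse sample covariance lies between $1-\eta$ and $1+\eta$ times the true inverse with probability at least $1-\delta'$ [16, Chapter 4]. Take $\eta=\theta/(8p)$ and $\delta'=\delta/p^3$. With probability at least $1-\delta$, for all edges at once,

$$-\gamma\Lambda\preceq\widehat\Lambda-\Lambda\preceq\gamma\Lambda,\qquad\gamma=\theta/4.$$

It follows that $|x^\top(\widehat\Lambda-\Lambda)y|\le\gamma\sqrt{(x^\top\Lambda x)(y^\top\Lambda y)}$ for all $x,y$. For a non-edge, $\rho_{uv}(\widehat\Lambda)\le\gamma/(1-\gamma)\le\theta/3$. For an edge, $\rho_{uv}(\widehat\Lambda)\ge(\theta-\gamma)/(1+\gamma)\ge3\theta/5$. ∎

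## B Proof of Lemma 4.1

Let $k=\beta(u,v)-1$. Consider families $\mathcal F$ of nonempty connected sets that are closed under taking nonempty connected subsets. An *$\mathcal F$-tree* is a junction tree of some $H[R]$, with clusters of size at most $k$, such that each component $Y$ of $H-R$ belongs to $\mathcal F$ and has $\partial Y$ inside a cluster.

The family of non-links admits no such tree. Extend it to a maximal family $\mathcal F$ with no $\mathcal F$-tree. Let $\mathcal B'$ consist of the inclusion-minimal connected sets outside $\mathcal F$. These are all links. No set of at most $k$ vertices meets every member of $\mathcal B'$, since it would be an $\mathcal F$-tree with one cluster. It therefore suffices to show that $\mathcal B'$ is a bramble: its members that avoid $u$ and $v$ then form the required $\mathcal B$.

Suppose $B_1,B_2\in\mathcal B'$ do not touch. Let $S\subseteq V\setminus(B_1\cup B_2)$ be a smallest set separating them. Partition $V\setminus S$ into $V_1\supseteq B_1$ and $V_2\supseteq B_2$ with no edges between the two parts. We show that $H[S\cup V_2]$ has an $\mathcal F$-tree with $S$ inside a cluster. By symmetry, so does $H[S\cup V_1]$. Joining the two trees at these clusters gives an $\mathcal F$-tree of $H$, a contradiction.

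By maximality, $H$ has an $(\mathcal F\cup\{B_1\})$-tree on some set $R$. It is not an $\mathcal F$-tree, so $B_1$ is a component of $H-R$. Extend it to a junction tree of $H$: for each component $Y$, attach a leaf $Y\cup\partial Y$ to a cluster containing $\partial Y$.

By Menger's theorem, there are disjoint paths $P_s$, for $s\in S$, from $s$ to $\partial B_1$ with $P_s\setminus\{s\}\subseteq V_1$. Replace every cluster $W$ by

$$W'=(W\cap V_2)\cup\{s\in S:P_s\cap W\ne\emptyset\}.$$

Each $P_s$ is connected and contains $s$, so the result is a junction tree of $H[S\cup V_2]$. The paths are disjoint and avoid $V_2$, so $|W'|\le|W|$. An original cluster containing $\partial B_1$ now contains $S$.

The original clusters now cover exactly $R'=S\cup(R\cap V_2)$. By the subtree property, any vertex of $R'$ in an added leaf also lies in that leaf's parent. Deleting the added leaves thus gives a junction tree of $H[R']$.

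Finally, each component $Y'$ of $H[S\cup V_2]-R'$ lies in a component $Y\neq B_1$ of $H-R$, so $Y'\in\mathcal F$. The neighbors of $Y'$ lie in $R'\cap(Y\cup\partial Y)'$, and hence in the parent of that leaf. This is the required $\mathcal F$-tree. ∎

## C Proof of Lemma 5.1

Implicit constants may depend on the fixed data, but not on $\varepsilon$. Decompose the space orthogonally into $U_0=\ker\phi$, its complement $U_1$ in $U$, and $U_2=U^\perp$. Define

$$\widetilde\Theta_s=\varepsilon^2I|_{U_0}\ \oplus\ D_s|_{U_1}\ \oplus\ \varepsilon^{-4}L|_{U_2}.$$

The difference $\Theta_s-\widetilde\Theta_s$ vanishes on blocks $(0,0)$ and $(0,1)$. It equals $\varepsilon^2I$ on block $(1,1)$ and is $O(1)$ on the blocks involving $U_2$. The three blocks of $\widetilde\Theta_s^{-1/2}$ have orders $\varepsilon^{-1}$, $1$, and $\varepsilon^2$. Multiplying the difference by this matrix on both sides leaves a matrix of norm $O(\varepsilon)$. Hence

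$$(1-O(\varepsilon))\widetilde\Theta_s\preceq\Theta_s\preceq(1+O(\varepsilon))\widetilde\Theta_s.\tag{3}$$

This gives positive definiteness and the bound on the condition number.

The divergence between two centered Gaussians is $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the generalized eigenvalues of their covariances. By (3), for $P_0$ and $P_1$ these converge to ones and to the generalized eigenvalues of $(\Gamma_0,\Gamma_1)$. This proves the last assertion of the lemma.

Now let $A$ be blind. Take $f=f_0+f_1+f_2$ supported on $A$, with $f_j\in U_j$, and define $a$ by $f_1^\top x=a^\top\phi(x)$ on $U$. Then

$$f^\top\widetilde\Theta_s^{-1}f=\varepsilon^{-2}\|f_0\|^2+a^\top\Gamma_sa+\varepsilon^4f_2^\top L^{+}f_2,$$

where $L^+$ is the pseudoinverse. The pairs $(f_0,a)$ that arise form a linear space. By blindness, the quadratic form $a^\top(\Gamma_1-\Gamma_0)a$ vanishes on its subspace $\{f_0=0\}$. On a complement of that subspace, $\|f_0\|$ is a norm. Consequently,

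$$|a^\top(\Gamma_1-\Gamma_0)a|=O\big(\|f_0\|(\|f_0\|+\|a\|)\big)=O(\varepsilon)\,f^\top\widetilde\Theta_0^{-1}f.$$

Together with (3), this shows that the two covariances of $X_A$ agree up to a factor $1\pm O(\varepsilon)$. Their divergence is therefore $O(\varepsilon^2)$. ∎

## D Proofs of Theorem 6.2 and Theorem 6.3(a)

Suppose an algorithm succeeds on two models $P_0,P_1$ with different graphs. The laws of its transcripts are then at total variation distance at least $1/3$. Let $N_A$ count its measurements of $A$. Pinsker's inequality and the chain rule give

$$\frac29\le\sum_A\mathbb E_0[N_A]\,\mathrm{KL}(P_{0,A}\|P_{1,A}).\tag{4}$$

**Construction.** Choose $uv$ with $\beta(u,v)=\beta(H)$, and take $\mathcal B$ from Lemma 4.1. Create channels $x_u$ at $u$ and $x_v$ at $v$. For each $B\in\mathcal B$ and $i\in B$, create a channel $y_{B,i}$ at $i$. Let $L$ be the form

$$\sum_{B\in\mathcal B}\ \sum_{ij\in E(H[B])}(y_{B,i}-y_{B,j})^2.$$

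On its kernel $U$, the channels of each $B$ share a value $y_B$. Put

$$\phi=\Big(x_u+\sum_By_B,\ x_v\Big),\qquad\Gamma_s=\begin{pmatrix}1&2\theta s\\2\theta s&1\end{pmatrix}.$$

Expand $\phi^\top\Gamma_s^{-1}\phi$ into monomials. The sets $\{u\}$, $\{v\}$, and the members of $\mathcal B$ pairwise touch. Each monomial therefore equals, on $U$, a product of two channels at equal or adjacent vertices. These products define $D_s$, and (2) defines two models supported on $H$.

The monomial $x_ux_v$ is absent when $s=0$. When $s=1$, the partial correlation of $x_u$ and $x_v$ tends to $2\theta$.

For each edge $ij\neq uv$ of $H$, append to both models an independent pair of channels at $i$ and $j$ with correlation $1/2$. Give an independent channel to any vertex that still has none. Each vertex has at most $2^p$ channels. For small $\varepsilon$, both models lie in $\mathcal G_m(H,\theta)$, and their graphs are $H-uv$ and $H$. The appended channels change neither the divergences nor the bound on the condition number.

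**Blindness.** Let $|A|<\beta(H)$, and suppose $a^\top\phi$ is a linear function on $U$ of the channels in $A$. If $A$ omits $u$ or misses some $B$, then a vector of $U$ vanishes on $A$ and has $\phi=(1,0)$. This forces $a_1=0$. Otherwise $A$ omits $v$, which forces $a_2=0$. Since $\Gamma_0$ and $\Gamma_1$ have the same diagonal, $A$ is blind.

**Conclusion.** For $\theta\le1/4$, we have $\mathrm{KL}(\mathcal N(0,\Gamma_0)\|\mathcal N(0,\Gamma_1))\le4\theta^2$. Let $N'$ count the measurements of at least $\beta(H)$ vertices. By (4), Lemma 5.1, and data processing,

$$2/9\le N\cdot O(\varepsilon^2)+(4\theta^2+o(1))\,\mathbb E_0[N'].$$

Taking $\varepsilon$ small gives Theorem 6.2(a). For (b), we have $N'=0$ and take $\varepsilon$ to be a suitable multiple of $K^{-1/6}$.

**Chordal graphs.** Let $W$ be a largest clique, so that $\beta(H)\le\operatorname{tw}(H)+1=|W|$. Choose $u,v\in W$ and let $\mathcal B$ consist of the remaining vertices of $W$ as singletons. Use the same construction with $\theta=1/4$ and without the appended pairs. Each vertex now has one channel and $L=0$. Every nonzero partial correlation tends in absolute value to $1$ or $1/2$, and every set of fewer than $|W|$ vertices is blind. By (4), $k_1(H)\ge|W|$, and Theorem 6.1 gives equality throughout. ∎

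## E Proofs of Theorem 6.3(b) and Theorem 7.1(a)

Fix an edge $uv$ and let $H'=H-\{u,v\}$. We first give a criterion that produces scalar hard models in which no edge becomes weak as $\varepsilon\to0$.

**Lemma E.1.** *Let $L\succeq0$ be indexed by $V(H')$ and supported on the diagonal and the edges of $H'$. Let $w$ be a linear functional on $U=\ker L$. Assume:*

*(A1) Some diagonal matrix $\Delta$ satisfies $x^\top\Delta x=w(x)^2$ on $U$.*

*(A2) For every set $A$ of at most $k$ vertices of $H'$, some $z\in U$ has $z_A=0$ and $w(z)\ne0$.*

*(A3) The neighbors of $u$ in $H'$ include two disjoint sets $I,J$ such that each of $x_I$ and $x_J$ determines $x\in U$. The same holds for $v$.*

*Then $k_1(H)>k$.*

**Proof.** By (A3), we can write $w(x)=a_u^\top x$ on $U$ with $a_u$ supported on $I$. The sum $\sum_{i\in I}x_i$ is also a linear function of $x_J$ on $U$. So there is a vector $b_u\perp U$, supported on $I\cup J$, that equals $1$ on $I$. Write $b_u=Lg_u$, and define $a_v,b_v,g_v$ in the same way.

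Choose a positive definite form $Q(x_u,x_v)$ whose matrix has off-diagonal entry $-1-g_u^\top Lg_v$. Let $D_s$ be the form

$$Q(x_u,x_v)+(1+s)\big[x^\top\Delta x-2x_ua_u^\top x-2x_va_v^\top x+(x_u+x_v)^2\big].$$

Extend $L$ by zeros, so that its kernel is $U\oplus\mathbb R^2$. On this kernel, the bracket equals $(w(x)-x_u-x_v)^2$. Lemma 5.1 thus applies with

$$\phi=(x_u,\ x_v,\ w(x)-x_u-x_v),\qquad\Gamma_s=Q^{-1}\oplus(1+s)^{-1}.$$

By (A2), any $k$ vertices of $H'$ together with $u$ and $v$ form a blind set.

We now strengthen the edges at $u$ and $v$. In (2), replace $x^\top Lx$ by $x'^\top Lx'$, where

$$x'=x+\varepsilon^2(x_ug_u+x_vg_v).$$

For distinct $i,j\in V(H')$, the new precision matrices $\Theta'$ have entries

$$\Theta'_{uv}=s,\qquad\Theta'_{ij}=\varepsilon^{-4}L_{ij},\qquad\Theta'_{ui}=\varepsilon^{-2}b_{u,i}-(1+s)a_{u,i},$$

and similarly for $v$. They are supported on $H$. Their diagonal entries are $O(1)$ at $u,v$ and $O(\varepsilon^{-4})$ elsewhere. Since $a_{u,i}\ne0$ implies $b_{u,i}=1$, each nonzero entry has strength at least some $\theta_0>0$ that does not depend on $\varepsilon$.

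It remains to compare the new models with (2). In the variables $\xi=(x',x_u,x_v)$, the new form differs from $\xi^\top\Theta_s\xi$ by

$$O\big(\varepsilon^2(|x_u|+|x_v|)\|\xi\|\big)=O(\varepsilon)\big(\varepsilon^2\|\xi\|^2+x_u^2+x_v^2\big)=O(\varepsilon)\,\xi^\top\Theta_s\xi.$$

The last step uses (3) and the fact that $x_u,x_v$ are coordinates of $\phi$. So the new forms are positive definite. By Appendix C, the two covariances of $(x'_A,x_u,x_v)$ agree up to a factor $1\pm O(\varepsilon)$ for every set $A$ of at most $k$ vertices of $H'$.

The vector $(x_A,x_u,x_v)$ is the same function of $(x'_A,x_u,x_v)$ in both models. Every measurement of at most $k$ vertices therefore has divergence $O(\varepsilon^2)$. By (4), no finite budget suffices on $\mathcal G_1(H,\theta_0)$. ∎

Say that $H'$ has a *two-sided $\ell$-grid* if it has the $2\ell\times2\ell$ grid as a minor with the following property. In the top row, the first $\ell$ branch sets each contain a neighbor of $u$, and the last $\ell$ each contain a neighbor of $v$.

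**Lemma E.2.** *If $H'$ has a two-sided $2r$-grid, then $k_1(H)\ge r$.*

**Proof.** Steps 1 and 3 follow the method of [12].

*Step 1: a triangular grid.* Let $T$ have vertices $(i,j)$ with $i,j\ge0$ and $i+j\le r-1$. Its edges form the triangles $\{(i,j),(i+1,j),(i,j+1)\}$. Let $L_T$ be the form

$$\sum_{i+j\le r-2}(x_{i,j}-x_{i+1,j}-x_{i,j+1})^2.$$

Its kernel $U_T$ has dimension $r$, since the last row is free and determines the rest. It consists of the vectors $x_{i,j}=\lambda\big(t^i(1-t)^j\big)$, where $\lambda$ is a linear functional on polynomials of degree less than $r$. Each of the sides $\{j=0\}$ and $\{i=0\}$ gives a basis of these polynomials, and so determines $x$.

The square of coordinate $(i,j)$ corresponds to the symmetric polynomial $(tt')^i\big((1-t)(1-t')\big)^j$. Since $tt'$ and $(1-t)(1-t')$ are algebraically independent, these $r(r+1)/2$ squares are linearly independent. Every quadratic form on $U_T$ is thus the restriction of a diagonal form.

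*Step 2: $T$ is a minor of $H'$.* Contract consecutive pairs of columns in the $4r\times4r$ grid, and number the rows and the resulting columns from $0$. Assign to $(i,j)$ the two cells of row $a=i+j$ in columns $r-1-a+2j$ and $r-a+2j$. These sets realize every edge of $T$.

Extend the set of $(a,0)$ up column $r-1-a$ to the top row, and the set of $(0,a)$ up column $r+a$. The added cells were unused. Each branch set on the side $\{j=0\}$ now contains two neighbors of $u$, and each on the side $\{i=0\}$ contains two neighbors of $v$.

*Step 3: lifting the matrix.* Work on the union of the branch sets, and let $M$ be the sum of their graph Laplacians. The kernel of $M$ consists of the vectors that are constant on branch sets. We identify it with $\mathbb R^{V(T)}$.

For a diagonal matrix $E$, the form $L_T+E$ is the restriction to $\ker M$ of a form $F(E)$ supported on $H'$. To define $F(E)$, place each entry on a fixed representative vertex or edge. Consider

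$$L=\eta^{-1}M+F(E).$$

Eliminate $(\ker M)^\perp$ by a Schur complement. This leaves the form $L_T+E+O(\eta)$, which extends smoothly to $\eta=0$. Next eliminate $U_T^\perp$. This leaves a form $S(\eta,E)$ on $U_T$ that is smooth near $(0,0)$ and satisfies

$$S(0,E)=E|_{U_T}+O(\|E\|^2).$$

By Step 1, its derivative in $E$ is surjective. The implicit function theorem gives $E(\eta)\to0$ with $S(\eta,E(\eta))=0$. For small $\eta>0$, both eliminated blocks are positive definite. Hence $L\succeq0$ has an $r$-dimensional kernel $U$. Back substitution shows that $U\to U_T$ as $\eta\to0$. Extend $L$ by the identity on the unused vertices of $H'$.

*Step 4: the assumptions.* Surjectivity and injectivity are open conditions. For small $\eta$, every quadratic form on $U$ is therefore the restriction of a diagonal form, and (A3) follows from Steps 1 and 2. Choose $w$ outside the finitely many proper subspaces of the dual of $U$ that are spanned by at most $r-1$ coordinates. Then (A1) holds, and (A2) holds with $k=r-1$. Lemma E.1 completes the proof. ∎

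**Proof of Theorem 6.3(b).** We use Theorem 1.3 of [11] with two colors, given by the neighborhoods of $u$ and $v$. It states that for every $\ell\ge2$, one of the following holds:

- $H'$ has a two-sided $\ell$-grid.
- There is $R\subseteq V(H')$ such that no component of $H'-R$ meets both neighborhoods, and $H'[R]$ has treewidth at most $\ell^C$ after the boundary of each component is made a clique.

In the second case, each boundary lies in a cluster. Adding $u$ and $v$ to every cluster gives a partial junction tree, so $\beta(u,v)\le\ell^C+3$. By Lemma E.2, $\beta(H)>(2r)^C+3$ therefore implies $k_1(H)\ge r$. ∎

**Proof of Theorem 7.1(a).** Take a $4r\times4r$ grid. Join $u$ to the left half of its top row, $v$ to the right half, and $u$ to $v$. This graph is planar and has treewidth at most $4r+2$. Apply Lemma E.2, Remark 3.1, and Theorem 6.1. ∎

## F Proofs of Theorem 7.1(b) and Theorem 6.3(c)

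**Proof of Theorem 7.1(b).** As in [14], we hide the value of a polynomial at a generic point from the wires of a fast evaluation circuit.

Let $r=2^h$ with $h\ge1$, and let $\tau(t)=t^2-2$. Put $S_0=\{-1,1\}$ and $S_{j+1}=\tau^{-1}(S_j)$. Then $S_j$ consists of $2^{j+1}$ real algebraic numbers in $(-2,2)$.

For a polynomial $f=f_\emptyset$ of degree less than $r$, define polynomials $f_\sigma$, indexed by binary strings of length at most $h$, by

$$f_\sigma(t)=f_{\sigma0}(\tau(t))+t\,f_{\sigma1}(\tau(t)).\tag{5}$$

The $r$ polynomials with $|\sigma|=h$ are constants, and they parametrize $f$ bijectively.

Let $H'$ have one vertex for each of these constants, and one for each value $f_\sigma(t)$ with $|\sigma|<h$ and $t\in S_{h-|\sigma|}$. Each instance of (5) is a *gate*, and we join its three vertices in a triangle. Form $H$ by joining $u$ and $v$ to each other and to the $2r$ *outputs* $f(t)$, $t\in S_h$. All vertices other than $u,v$ have degree at most $5$, so $k_1(H-uv)\le6$ by Remark 3.1. Also $p=r(2h+1)+2$, which gives $r\ge p/(3\log_2p)$.

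Let $L$ be the sum of the squared residuals of the gates. Its kernel is parametrized by $f$. Set $w=f(\pi)$. We check the assumptions of Lemma E.1 with $k=r-1$.

- (A1): Since $\deg f^2<2r$, Lagrange interpolation gives constants $\lambda_t$ with $f(\pi)^2=\sum_{t\in S_h}\lambda_tf(t)^2$.
- (A2): Requiring fewer than $r$ coordinates to vanish imposes fewer than $r$ linear equations on $f$, all with real algebraic coefficients. They have a nonzero solution with real algebraic coefficients. Since $\pi$ is transcendental, this solution has $f(\pi)\neq0$.
- (A3): Any $r$ of the $2r$ outputs determine $f$.

Hence $k_1(H)\ge r$. ∎

**Proof of Theorem 6.3(c).** We may assume that $\beta(H)$ exceeds a large constant. Choose $uv$ with $\beta(u,v)=\beta(H)$ and take $\mathcal B$ from Lemma 4.1. Call a subset of $V(H')$ a *cover* if it meets every member of $\mathcal B$. A smallest cover $Z$ has $|Z|\ge\beta(H)-2$. We recall two standard facts [17].

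First, any set separating two covers is a cover, because the members of $\mathcal B$ are connected. The neighbors of $u$ in $H'$ form a cover. By Menger's theorem, $|Z|$ disjoint paths in $H'$ join $Z$ to neighbors of $u$. The same holds for $v$.

Second, $Z$ is well-linked: any $Z_1,Z_2\subseteq Z$ of equal size $\ell$ are joined by $\ell$ disjoint paths in $H'$. Otherwise a set $S$ with $|S|<\ell$ separates them. The members of $\mathcal B$ that avoid $S$ lie in one component of $H'-S$, which misses $Z_1$, say. Then $(Z\setminus Z_1)\cup S$ is a smaller cover, a contradiction.

For a well-linked set $Z$, the vertex flow–cut theorem of [18] gives a flow that sends $1/|Z|$ between every pair of $Z$ with load $O(\log p)$ at each vertex.

Place the circuit of the previous proof on distinct vertices of $Z$, with $r\ge c\beta(H)/\log p$. Route the two inputs of each gate to the location of its result. To do so, pass through a uniformly random vertex of $Z$, drawing both paths from the flow, independently for different inputs. The circuit has bounded degree, so each vertex has expected load $O(\log p)$. By a Chernoff bound, some outcome uses every vertex $O(\log p)$ times [19]. Using the first fact, also route the $2r$ outputs to neighbors of $u$ and to neighbors of $v$.

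Give each circuit vertex a channel, and give each route a channel at every vertex it visits. Let $L$ be the sum of squared differences that copy each value along its routes, plus the squared gate residuals evaluated on the local copies. Give one channel each to $u$, $v$, and the unused vertices, adding the squares of the unused channels to $L$. Every vertex has at most $m_0=O(\log p)$ channels.

Consider the graph on channels in which two channels are adjacent when their vertices are equal or adjacent in $H$. On $\ker L$, each channel of $H'$ is zero or a copy of a circuit value. So (A1)–(A3) hold for this graph with $k=r-1$.

The proof of Lemma E.1 now gives two models that differ on the edge $uv$ and have divergence $O(\varepsilon^2)$ on any $r-1$ channels. By (1), both belong to $\mathcal G_{m_0}(H,\theta_0)$. A measurement of fewer than $r/m_0$ vertices contains fewer than $r$ channels. By (4), $k_m(H)\ge r/m_0\ge c\beta(H)/\log^2p$ for all $m\ge m_0$. ∎
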